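# When Is a Principal Curve a Principal Component?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal curve of length $\ell$ minimizes the expected squared distance to the data among all curves of length at most $\ell$. Kégl, Krzyżak, Linder and Zeger (2000) introduced these curves and left open what they are for Gaussian data. We determine exactly when the answer is the first principal component. In every dimension, the centered segment on the first principal axis is the *unique* principal curve up to an explicit critical length. Beyond that length, no principal curve is straight. The forward direction combines a volume comparison with Jensen's inequality, and the converse bends the segment where the density is highest. The same method gives sharp thresholds, in every latent dimension, for the global optimality of PCA among regularized autoencoders and Wasserstein generators with arbitrary Lipschitz decoders. Below the threshold, nearly optimal generators are nearly linear, with a dimension-free bound.

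## 1 Introduction

Nonlinear dimension reduction replaces the lines and planes of principal component analysis (PCA) by curves and surfaces [1]. An unrestricted curve can pass arbitrarily close to every data point, so the learner needs a budget, such as a bound on length [2] or on a Lipschitz constant. Gaussian data are the natural first test, since they have no curved structure to discover. This raises a basic question: *On Gaussian data, when does the best nonlinear learner return PCA?*

It does so *exactly when its budget is below a threshold set by the eigengap*. Above the threshold, the optimum bends in order to capture variance that PCA discards.

For curves, the question goes back to Kégl et al. [2]. They proved that length-constrained principal curves exist, and noted that their form was unknown even for the Gaussian. Later work supplies first-order conditions [3] and a second-order test for straight segments [4]. The objective is nonconvex, so neither excludes a distant competitor such as a zigzag or a spiral. To our knowledge, no principal curve of positive length has been identified for any nondegenerate multivariate Gaussian.

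**Contributions.** We identify the principal curves of every Gaussian up to a critical length $\ell^*$ (Thm. 1), and prove that they are never straight beyond it (Thm. 2). We then find the exact thresholds for autoencoders (Thm. 3) and generators (Thm. 4) of any latent dimension. The competitors are all rectifiable curves or all Lipschitz decoders. We do not determine the shape of the optimum above the thresholds.

## 2 Related Work

**Principal Curves.** Hastie and Stuetzle [1] defined principal curves by self-consistency. Such curves are saddle points of the distortion [5], whereas the curves of [2] are global minimizers. Explicit minimizers are known for special distributions [3, 6]. In particular, Tilli [6] uses tube volumes to show that a regular curve is optimal for the uniform distribution on a thin tube around it.

The closest work is by Kirov and Slepčev [4]. They compute the second variation in the plane under a length penalty $\lambda$. A straight segment is linearly unstable where $\lambda$ is less than twice the projected density times the transverse variance. At the Gaussian mode this criterion gives our $\ell^*$, and our converse adapts their perturbation. Our main contribution is the other direction: for Gaussian data, this local criterion certifies *global* optimality.

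**Autoencoders and Generators.** PCA is optimal for autoencoders with linear decoders [7, 8]. Feizi et al. [9] prove the same for linear generators of Gaussian data under the quadratic Wasserstein loss. Optimal Lipschitz generators have been studied for empirical targets and a scalar latent [10]. The last step of Thm. 4 uses the Hermite gap and polar decomposition argument of Klindt, LeCun and Balestriero [11, Thm. 3].

**Volume Comparison.** Among curves of a given length, the straight one has the largest tubular neighborhood [12, 13, 14]. Mourtada [15] proved that $\int e^{-\mathrm{dist}(x,A)^2/2}dx$ cannot increase when the set $A$ is contracted. Lemma 1 is a weighted form of his theorem, proved by standard Gaussian interpolation [16].

## 3 The Data and the Learner

### 3.1 The Data

After a rigid motion, any nondegenerate Gaussian in $\mathbb R^n$, $n\ge2$, takes the form
$$X\sim\mathcal N(0,\Sigma),\qquad \Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad \sigma_1\ge\dots\ge\sigma_n>0 .$$
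For a latent dimension $1\le k<n$, write $x=(x_\parallel,x_\perp)\in\mathbb R^k\times\mathbb R^{n-k}$. For curves, $k=1$.

Let $\xi$ be a standard normal variable, with density $\phi$ and tail $\bar\Phi(t)=\mathbb P(\xi>t)$. Define
$$\Psi(t)=\mathbb E(\xi-t)_+=\phi(t)-t\bar\Phi(t),\qquad J(\kappa)=\log\kappa-1+1/\kappa .$$
Since $\Psi'=-\bar\Phi$, the function $\Psi$ decreases strictly from $\phi(0)$ to $0$ on $[0,\infty)$. The **critical length** is the unique $\ell^*\ge0$ with
$$\Psi\!\left(\frac{\ell^*}{2\sigma_1}\right)=\frac{\sigma_2^2}{\sigma_1^2}\,\phi(0).$$

### 3.2 The Learner

**Curves.** A curve $\Gamma$ is a continuous path of finite length $\mathrm{len}(\Gamma)$. It may have corners and self-intersections. Its distortion is $\Delta(\Gamma)=\mathbb E\,\mathrm{dist}(X,\Gamma)^2$. A *principal curve of length $\ell$* minimizes $\Delta$ subject to $\mathrm{len}(\Gamma)\le\ell$, and one exists for every $\ell$ [2]. Uniqueness refers to the image of the path. The PCA candidate is the segment $S_\ell=[-\ell/2,\ell/2]\times\{0\}$.

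**Autoencoders.** A measurable encoder $f:\mathbb R^n\to\mathbb R^k$ and an $L$-Lipschitz decoder $g:\mathbb R^k\to\mathbb R^n$ have loss
$$\mathcal L(f,g)=\mathbb E|X-g(f(X))|^2+\beta\,\mathbb E|f(X)|^2,\qquad L,\beta>0 .$$
This is the objective of a regularized autoencoder with a Lipschitz-constrained decoder [17].

**Generators.** For $U\sim\mathcal N(0,I_k)$, an $L$-Lipschitz generator has loss
$$\mathcal W(g)=W_2^2\big(X,g(U)\big)=\inf\ \mathbb E|X-g(U)|^2,$$
where the infimum is over all couplings of $X$ and $U$. This is also the objective of a Wasserstein autoencoder whose codes are exactly Gaussian [18].

## 4 Volume Analysis of the Learner

We first describe the mechanism behind the proofs.

**Straightening.** A curve or decoder assigns a loss $D(x)$ to each point. The integral $\mathcal Z=\int e^{-D(x)/2}dx$ measures how much of the space it serves well. By the following lemma, proved in App. A, the straight learner has the largest such volume.

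> **Lemma 1 (Straightening).** Let $T\subseteq\mathbb R^k$. Let $a,b:T\to\mathbb R^n$ and $c:T\to\mathbb R$ be continuous, with $|a(u)-a(v)|\le|b(u)-b(v)|$ for all $u,v$. Then
> $$\int\sup_{u}e^{c(u)-|x-a(u)|^2/2}\,dx\le\int\sup_{u}e^{c(u)-|x-b(u)|^2/2}\,dx .$$

**From Volume to Loss.** Let $D_0$ and $\mathcal Z_0$ belong to the straight learner. If the data had density $e^{-D_0/2}/\mathcal Z_0$, Jensen's inequality would give
$$\mathbb E[D_0-D]\le2\log\mathbb E\,e^{(D_0-D)/2}=2\log(\mathcal Z/\mathcal Z_0)\le0 .$$

**The Mismatch.** In general the data do not have this density. For a segment, $e^{-D_0/2}$ is flat in the middle, and it decays faster than the data density beyond the ends. The work lies in absorbing this mismatch without losing the sharp constant.

## 5 Theory

### 5.1 Forward Direction: Short Principal Curves Are Straight

> **Theorem 1 (Principal Curves of a Gaussian).** Let $0<\ell\le\ell^*$ and $\lambda=2\sigma_1\Psi\big(\ell/(2\sigma_1)\big)$. Every curve $\Gamma$ satisfies
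> $$\Delta(\Gamma)+\lambda\,\mathrm{len}(\Gamma)\ \ge\ \Delta(S_\ell)+\lambda\ell,$$
> with equality only if $\Gamma=S_\ell$. In particular, $S_\ell$ is the unique principal curve of length $\ell$.

**Proof Sketch.** Compare $\Gamma$ with its projection on the first axis. On each slice with $x_1$ fixed, an exponential moment of the gain of $\Gamma$ exceeds one by a nonnegative amount. Lemma 1 bounds a weighted integral of these amounts by the length lost in projection. Beyond the ends of the projection the amounts decrease, which controls the Gaussian tails. If the projection is short, this leaves an error term, and the higher distortion of a short segment pays for it. (Proof in App. B.)

**Interpretation.** Only the two largest eigenvalues matter. However many other directions there are, they give a curve no way to beat the segment. For $\sigma_2=\sigma_1/2$ we have $\ell^*\approx1.81\,\sigma_1$, and for $\sigma_2=\sigma_1/10$ we have $\ell^*\approx4.5\,\sigma_1$.

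### 5.2 Converse Direction: Longer Principal Curves Bend

> **Theorem 2 (Sharpness).** If $\ell>\ell^*$, no principal curve of length $\ell$ lies in a line, and
> $$0<\Delta(S_\ell)-\min_{\mathrm{len}(\Gamma)\le\ell}\Delta(\Gamma)\le\tfrac14(\ell-\ell^*)^2 .$$

**Proof Sketch.** A narrow bump at the origin captures transverse variance. It also pulls the endpoints inward. The first effect wins exactly when $\ell>\ell^*$. (Proof in App. C.)

**Interpretation.** If $\sigma_1=\sigma_2$, then $\ell^*=0$. Thus the standard Gaussian has no straight principal curve of positive length.

### 5.3 Autoencoders of Any Latent Dimension

Put $\theta=\beta/(\beta+L^2)$. The best affine decoder attains $\mathcal L_{\rm PCA}=\theta\sum_{i\le k}\sigma_i^2+\sum_{i>k}\sigma_i^2$.

> **Theorem 3 (Lipschitz Autoencoders).** An affine decoder is globally optimal if and only if $\theta\sigma_k^2\ge\sigma_{k+1}^2$. In that case the optimal decoders are exactly $g(u)=(LQu,0)$ with $Q\in O(k)$. For all values of the parameters,
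> $$\mathcal L(f,g)\ge\mathcal L_{\rm PCA}-\sigma_{k+1}^2\sum_{i\le k}J(\kappa_i),\qquad \kappa_i=\max\Big\{1,\frac{\sigma_{k+1}^2}{\theta\sigma_i^2}\Big\}.$$

**Proof Sketch.** We treat the surplus variance in the leading directions as a random shift of the matched density of Sec. 4. A shift produces a Lipschitz weight in Lemma 1. Gaussian concentration bounds its effect by a term that is linear in the shift and so averages to zero. (Proof in App. D.)

**Interpretation.** Since $J(1)=J'(1)=0$, the advantage of nonlinearity grows at most quadratically past the threshold. The bound does not depend on $n$.

### 5.4 Generators and Approximate Optimality

> **Theorem 4 (Lipschitz Generators).** An affine generator is globally optimal if and only if $L\le L^*:=\sigma_k-\sigma_{k+1}^2/\sigma_k$. In that case the minimizers are exactly $g(u)=(LQu,0)$ with $Q\in O(k)$. If $L<L^*$ and $\mathcal W(g)\le\min\mathcal W+\delta$, then for some $Q\in O(k)$,
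> $$\mathbb E|g(U)-(LQU,0)|^2\le\max\{1,3L/\gamma\}\,\delta,\qquad\gamma=\sigma_k-\tfrac12\Big(L+\sqrt{L^2+4\sigma_{k+1}^2}\Big)>0 .$$

**Proof Sketch.** A Gaussian code has a fixed second moment, so $\beta$ acts as a Lagrange multiplier and Thm. 3 applies. The remaining eigengap forces each leading output coordinate to have nearly maximal variance. Higher Hermite degrees use more of the Lipschitz budget per unit of variance, so they must be small. (Proof in App. E.)

**Interpretation.** The PCA solution for linear generators [9] remains optimal among nonlinear ones only if the generator shrinks the leading directions by a definite margin.

## 6 Limitations

**What happens above the threshold?** We prove that the optimum bends, and Thms. 2 and 3 bound what bending gains. The shape of principal curves longer than $\ell^*$ remains open. This includes all positive lengths for the standard Gaussian.

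**Samples and optimization.** The theorems describe global minimizers of population losses. They do not show that a training algorithm finds these minimizers.

## 7 Discussion

**Outlook.** In all three problems, the linear solution is globally optimal until a small bump destabilizes it. It would be useful to know which non-Gaussian distributions share this property, and whether it holds for variational autoencoders.

**Practical Implications.** A curved fit is not by itself evidence of curved structure. Above the thresholds, the exact optimum is nonlinear even with unlimited Gaussian data. The thresholds depend on two eigenvalues, so they can be evaluated before training.

## Appendix Overview

| Appendix | Contents |
|---|---|
| A | Proof of Lemma 1 (straightening) |
| B | Proof of Thm. 1 (forward direction) |
| C | Proof of Thm. 2 (converse direction) |
| D | Proof of Thm. 3 (autoencoders) |
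| E | Proof of Thm. 4 (generators) |

## A Proof of Lemma 1 (Straightening)

By continuity and monotone convergence, we may assume that $T$ has finitely many points, indexed by $1,\dots,m$. With $Z\sim\mathcal N(0,I_n)$, the left side equals
$$(2\pi)^{n/2}\,\mathbb E\max_i e^{c_i+\langle Z,a_i\rangle-|a_i|^2/2},$$
and likewise for the right side.

Let $K_{ij}(t)=(1-t)\langle a_i,a_j\rangle+t\langle b_i,b_j\rangle$ for $t\in[0,1]$. Let $Y(t)$ be Gaussian with covariance $K(t)$ and means $c_i-K_{ii}(t)/2$. For $p>1$, put $F(y)=(\sum_ie^{py_i})^{1/p}$. Then
$$\partial_{ij}F=(1-p)F^{1-2p}e^{p(y_i+y_j)}\le0\qquad(i\ne j).$$
The identity $F(y+s\mathbf 1)=e^sF(y)$ gives $\sum_j\partial_{ij}F=\partial_iF$. The function $F$ and its derivatives grow at most exponentially, so Gaussian integration by parts yields
$$\begin{aligned}\frac{d}{dt}\mathbb EF(Y(t))&=\tfrac12\sum_{i,j}K'_{ij}\,\mathbb E\partial_{ij}F-\tfrac12\sum_iK'_{ii}\,\mathbb E\partial_iF\\&=-\tfrac14\sum_{i\ne j}\big(|b_i-b_j|^2-|a_i-a_j|^2\big)\,\mathbb E\partial_{ij}F\ \ge0 .\end{aligned}$$
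Since $\max_ie^{y_i}\le F(y)\le m^{1/p}\max_ie^{y_i}$, letting $p\to\infty$ finishes the proof. ∎

## B Proof of Theorem 1 (Forward Direction)

### B.1 A Scalar Inequality

> **Lemma 2.** Let $\alpha>0$ and $r=\sqrt{\Psi(\alpha)/\phi(0)}\in(0,1)$. For $t\ge0$, put
> $$B(t)=\int_t^\alpha\big(\Psi(s)-\Psi(\alpha)\big)ds,\qquad\kappa(t)=\max\{1,\,2\bar\Phi(t)/r\}.$$
> Then $\kappa(\alpha)=1$, and $B(t)>r^2J(\kappa(t))\ge0$ for all $t\ne\alpha$.

*Proof.* Let $h=\phi/\bar\Phi$, so that $h'=h(h-t)$ and $\Psi=\bar\Phi\,(h-t)$. Sampford [19] proved that $0<h'<1$ and $h''>0$. For $t\ge0$, this gives $h'\ge h'(0)=2/\pi$ and $0<h-t<1/h$. Define
$$H=\frac{h}{\phi(0)}\ge2,\qquad m=\frac{\Psi}{4\phi(0)\bar\Phi^2},\qquad R=\frac{4(1+H)^3}{27H^2}.$$
Then $m(0)=R(0)=1$, and
$$(\log m)'=\frac{2h'-1}{h-t}>0,\qquad(\log R)'=\frac{H-2}{H+1}\,(h-t).$$
We have $(h-t)^2<2\pi/H^2$, $(H-2)/H^2\le1/8$ and $H+1\ge3$. Therefore
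$$(h-t)\,(\log m-\log R)'\ge\frac4\pi-1-\frac{\pi}{12}>0,$$
so $m\ge R$ on $[0,\infty)$. By AM–GM, every $\kappa>0$ satisfies
$$m\kappa^2+\frac H\kappa\ge3\Big(\frac{mH^2}{4}\Big)^{1/3}\ge1+H.\tag{1}$$

The inequality $m(\alpha)>1$ says that $2\bar\Phi(\alpha)<r$. Hence the point $t_0$ with $2\bar\Phi(t_0)=r$ lies in $(0,\alpha)$. For $t\ge t_0$ we have $\kappa(t)=1$, and $B(t)>0$ unless $t=\alpha$, because $\Psi$ is strictly decreasing.

For $t<t_0$ we have $\kappa'=-h\kappa$ and $\Psi(t)=\phi(0)r^2m\kappa^2$. By (1),
$$\frac{d}{dt}\big[B-r^2J(\kappa)\big]=-\phi(0)r^2\Big[m\kappa^2-1-H\Big(1-\frac1\kappa\Big)\Big]\le0 .$$
So $B-r^2J(\kappa)\ge B(t_0)>0$ on $[0,t_0]$. ∎

### B.2 Proof

**Setup and notation.** Put $\alpha=\ell/(2\sigma_1)$, and take $r$ from Lemma 2. Rescale space so that $\sigma_1=1/r$. The hypothesis $\ell\le\ell^*$ becomes $\sigma_2\le1$. The density of $X_1$ is $\rho(x_1)=r\phi(rx_1)$. Its maximum is $\rho_0=r\phi(0)$, and $\lambda=2\rho_0$.

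Let $P$ be a measurably chosen point of $\Gamma$ nearest to $X$. Translating $\Gamma$ by $-\mathbb EP$ lowers $\Delta$ by at least $|\mathbb EP|^2$, and it puts the origin in the convex hull of the curve. We may therefore assume that the projection of $\Gamma$ on the first axis is
$$I=[-b_-,b_+],\qquad b_\pm\ge0 .$$
We also regard $I$ as a segment in $\mathbb R^n$. Write
$$\omega=\mathrm{len}(\Gamma)-|I|\ge0,\qquad t_\pm=rb_\pm,\qquad\kappa=\kappa(\min\{t_+,t_-\}),$$
and $d(x_1)=\mathrm{dist}(x_1,I)$.

**Step 1: Pass to an exponential moment.** The gain of $\Gamma$ over $I$ is
$$\begin{aligned}G(x)&=\mathrm{dist}(x,I)^2-\mathrm{dist}(x,\Gamma)^2\\&=\max_{y\in\Gamma}\big[d(x_1)^2-(x_1-y_1)^2+2\langle x_\perp,y_\perp\rangle-|y_\perp|^2\big].\end{aligned}\tag{2}$$
It is convex in $x_\perp$. Since $\sigma_2\le1$, adding independent centered Gaussian noise turns $X_\perp$ into $Z\sim\mathcal N(0,I_{n-1})$. Define $\chi(x_1)=\mathbb E\,e^{G(x_1,Z)/2}-1$. Two applications of Jensen's inequality give
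$$\Delta(I)-\Delta(\Gamma)\le\mathbb E\,G(X_1,Z)\le2\log\big(1+\mathbb E\chi(X_1)\big).\tag{3}$$

**Step 2: Three properties of $\chi$.**

(a) *$\chi$ is nonnegative.* In (2), choose $y\in\Gamma$ with $|x_1-y_1|=d(x_1)$, and use $\mathbb E\,e^{\langle Z,y_\perp\rangle-|y_\perp|^2/2}=1$.

(b) *$\chi$ is nonincreasing as $x_1$ moves away from $I$.* For $x_1\ge b_+$, each bracket in (2) has derivative $2(y_1-b_+)\le0$ in $x_1$. The left side is symmetric.

(c) *$\int\chi\,e^{-d^2/2}dx_1\le\omega$.* Apply Lemma 1 with $c=0$, with $a$ the arc-length parametrization of $\Gamma$, and with $b(u)=(u,0)$. This gives
$$\int(1+\chi)e^{-d^2/2}dx_1=(2\pi)^{-\frac{n-1}2}\int e^{-\mathrm{dist}(x,\Gamma)^2/2}dx\le\mathrm{len}(\Gamma)+\sqrt{2\pi}.$$
Now subtract $\int e^{-d^2/2}dx_1=|I|+\sqrt{2\pi}$.

**Step 3: Control the tails.** We claim that
$$\mathbb E\chi(X_1)\le\kappa\rho_0\,\omega.\tag{4}$$
Put $w=\kappa\rho_0e^{-d^2/2}-\rho$. By (c), it suffices to show $\int\chi w\ge0$. On $I$, both factors are nonnegative.

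On $[b_+,\infty)$, the function $\log\rho+d^2/2$ is a quadratic with leading coefficient $(1-r^2)/2>0$. At $b_+$ it is at most $\log(\kappa\rho_0)$. So for some $x_0\ge b_+$, we have $w\ge0$ on $[b_+,x_0]$ and $w\le0$ beyond $x_0$. By (b), $(\chi-\chi(x_0))\,w\ge0$ on this half-line. Hence
$$\int_{b_+}^\infty\chi w\ge\chi(x_0)\int_{b_+}^\infty w=\chi(x_0)\Big(\frac{\kappa r}{2}-\bar\Phi(t_+)\Big)\ge0,$$
by (a) and the definition of $\kappa$. The left tail is symmetric, which proves (4).

**Step 4: Assembly.** For $z\ge0$,
$$\log(1+\kappa z)=\log\kappa+\log(1/\kappa+z)\le J(\kappa)+z .$$
So (3) and (4) give $\Delta(I)-\Delta(\Gamma)\le2J(\kappa)+\lambda\omega$.

Next, $\Delta(I)=r^{-2}\sum_\pm\mathbb E(\xi-t_\pm)_+^2+\mathbb E|X_\perp|^2$, and $\frac{d}{dt}\mathbb E(\xi-t)_+^2=-2\Psi(t)$. With $\lambda=2\Psi(\alpha)/r$, it follows that
$$\Delta(I)+\lambda|I|-\Delta(S_\ell)-\lambda\ell=\frac2{r^2}\big(B(t_+)+B(t_-)\big).$$
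Combining the two statements and using Lemma 2,
$$\Delta(\Gamma)+\lambda\,\mathrm{len}(\Gamma)-\Delta(S_\ell)-\lambda\ell\ge\frac2{r^2}\big(B(t_+)+B(t_-)-r^2J(\kappa)\big)\ge0 .$$

**Step 5: Equality.** Equality requires $\mathbb EP=0$, so no translation was made. By Lemma 2, it also requires $t_\pm=\alpha$, and so $\kappa=1$. It then requires $\log(1+\rho_0\omega)=\rho_0\omega$, so $\omega=0$. A curve that is no longer than its projection is a segment parallel to the axis. Hence $\Gamma=S_\ell+(0,y_\perp)$ for some $y_\perp$. Its distortion is $\Delta(S_\ell)+|y_\perp|^2$, so $y_\perp=0$. ∎

## C Proof of Theorem 2 (Converse Direction)

### C.1 Bending a Line

For $\eta\in C_c^\infty(\mathbb R)$ and small $\varepsilon>0$, consider the unit-speed planar curve
$$c_\varepsilon(u)=\Big(\int_0^u\sqrt{1-\varepsilon^2\eta'(s)^2}\,ds,\ \ \varepsilon\eta(u)\Big).$$

> **Lemma 3 (Bending).** Let $\xi,\zeta$ be independent standard normal variables, and let $\sigma,\tau,l>0$. There is a function $U_\varepsilon$ of $(\xi,\zeta)$, with $U_\varepsilon\sim\mathcal N(0,1)$, such that
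> $$\begin{aligned}\mathbb E\big|(\sigma\xi,\tau\zeta)-l\,c_\varepsilon(U_\varepsilon)\big|^2={}&(\sigma-l)^2+\tau^2\\&+\varepsilon^2\Big[l^2\,\mathbb E\eta(\xi)^2+l\Big(\sigma-l-\frac{\tau^2}{\sigma}\Big)\mathbb E\eta'(\xi)^2\Big]+O(\varepsilon^3).\end{aligned}$$
> If $\eta$ is supported in $(-\alpha,\alpha)$, then $U_\varepsilon=\xi$ when $|\xi|\ge\alpha$, and $|U_\varepsilon|<\alpha$ otherwise.

*Proof.* Put $w=(\tau/\sigma)\eta'$ and
$$v(x,y)=\big(y\,w(x),\ w'(x)-x\,w(x)\big).$$
The second component is bounded and the first is $O(|y|)$, so the flow of $v$ exists for all time. Since $\mathrm{div}\big(\phi(x)\phi(y)v\big)=0$, the flow preserves $\mathcal N(0,I_2)$.

Let $U_\varepsilon$ be the first coordinate at time $\varepsilon$, starting from $(\xi,\zeta)$. Vertical lines on which $w$ vanishes are invariant, which gives the last claim. Taylor's formula gives
$$U_\varepsilon=\xi+\varepsilon\zeta w(\xi)+O\big(\varepsilon^2(1+\zeta^2)\big).$$

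The first coordinate of $c_\varepsilon(u)$ is $u-\frac{\varepsilon^2}2A(u)+O(\varepsilon^4)$, uniformly in $u$, where $A(u)=\int_0^u\eta'^2$. Integration by parts gives $\mathbb E[\xi A(\xi)]=\mathbb E\eta'^2$. Also $\mathbb E[\xi U_\varepsilon]=1-\frac12\mathbb E(U_\varepsilon-\xi)^2$. Up to $O(\varepsilon^3)$, we obtain
$$\begin{aligned}\mathbb E|c_\varepsilon(U_\varepsilon)|^2&=1+\varepsilon^2(\mathbb E\eta^2-\mathbb E\eta'^2),\\ \mathbb E[\xi\,c_{\varepsilon,1}(U_\varepsilon)]&=1-\tfrac{\varepsilon^2}2(\mathbb Ew^2+\mathbb E\eta'^2),\\ \mathbb E[\zeta\,c_{\varepsilon,2}(U_\varepsilon)]&=\varepsilon^2\,\mathbb E[w\eta'],\end{aligned}$$
where the functions on the right are evaluated at $\xi$. Expanding the square proves the lemma. ∎

We apply the lemma to narrow bumps $\eta(u)=\eta_0(Nu)$, for a fixed nonzero $\eta_0\in C_c^\infty(\mathbb R)$. As $N\to\infty$,
$$\mathbb E\eta^2\to0,\qquad\int\eta'^2\to\infty,\qquad\frac{\mathbb E\eta'^2}{\int\eta'^2}\to\phi(0).\tag{5}$$
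We always choose $N$ large first, and then $\varepsilon$ small.

### C.2 Proof

**Step 1: $S_\ell$ is the best straight curve.** The distortion of a segment is a convex and even function of its center, so centering is optimal. A centered segment with unit direction $v$ and half-length $a$ has distortion
$$\mathrm{tr}\,\Sigma-\mathbb E\big[Y^2-(|Y|-a)_+^2\big],\qquad Y=\langle X,v\rangle .$$
The bracket is nondecreasing in $a$ and in $|Y|$. Since $Y$ is Gaussian with variance at most $\sigma_1^2$, the segment $S_\ell$ is best.

**Step 2: A bent curve does better.** Let $\alpha=\ell/(2\sigma_1)$, and let $\eta$ be supported in $(-\alpha,\alpha)$. The curve $\Gamma_\varepsilon=\sigma_1c_\varepsilon([-\alpha,\alpha])$, placed in the first two coordinates, has length $\ell$. Use Lemma 3 with $\sigma=l=\sigma_1$ and $\tau=\sigma_2$, and clip $U_\varepsilon$ to $[-\alpha,\alpha]$.

For $u\ge\alpha$ we have $c_\varepsilon(u)=(u-q,0)$, with $q=\frac{\varepsilon^2}2\int_0^\alpha\eta'^2+O(\varepsilon^4)$. On $\{\xi>\alpha\}$, clipping therefore adds $\sigma_1^2[(\xi-\alpha)^2+2q(\xi-\alpha)]$ to the squared error. The left end is symmetric. Taking expectations,
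$$\Delta(\Gamma_\varepsilon)\le\Delta(S_\ell)+\varepsilon^2\Big[\sigma_1^2\,\mathbb E\eta^2-\sigma_2^2\,\mathbb E\eta'^2+\sigma_1^2\Psi(\alpha)\int\eta'^2\Big]+O(\varepsilon^3).$$
The condition $\ell>\ell^*$ means $\sigma_1^2\Psi(\alpha)<\sigma_2^2\phi(0)$. By (5), the bracket is negative for large $N$.

**Step 3: The upper bound.** The function $F(\ell)=\Delta(S_\ell)$ has $F'(\ell)=-2\sigma_1\Psi(\alpha)$ and $F''(\ell)=\bar\Phi(\alpha)\le\frac12$. Let $\mathrm{len}(\Gamma)\le\ell$. If $\ell^*>0$, Thm. 1 at length $\ell^*$ gives
$$\Delta(\Gamma)\ge F(\ell^*)+F'(\ell^*)(\ell-\ell^*)\ge F(\ell)-\tfrac14(\ell-\ell^*)^2 .$$
If $\ell^*=0$, apply this to the same $\Gamma$ with $\sigma_1$ slightly increased, and pass to the limit. ∎

## D Proof of Theorem 3 (Autoencoders)

**Setup and notation.** Rescale data and codes by the same factor so that $\sigma_{k+1}=1$. This leaves $L$ and $\beta$ unchanged. Put
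$$D_g(x)=\min_u\big(|x-g(u)|^2+\beta|u|^2\big).$$
This is the squared distance from $(x,0)$ to the closed set $\{(g(u),\sqrt\beta u)\}$. So it is continuous with at most quadratic growth, and $\min_f\mathcal L(f,g)=\mathbb ED_g(X)$.

For $g_0(u)=(Lu,0)$ and $f_0(x)=Lx_\parallel/(L^2+\beta)$, completing the square gives
$$|x-g_0(u)|^2+\beta|u|^2=D_0(x)+(L^2+\beta)|u-f_0(x)|^2,\tag{6}$$
where $D_0(x)=\theta|x_\parallel|^2+|x_\perp|^2$. Thus $\mathbb ED_0(X)=\mathcal L_{\rm PCA}$. Let $G=D_0-D_g$, and let $Y$ have the Gaussian density $e^{-D_0/2}/\mathcal Z_0$.

**Step 1: A bound for each shift.** Fix $s\in\mathbb R^k\times\{0\}$. We show that
$$\log\mathbb E\,e^{G(s+Y)/2}\le\theta\big\langle s,\mathbb E\,g(f_0(Y))\big\rangle.\tag{7}$$
Put $\psi(u)=\theta\langle s,g(u)\rangle$, which is $\Lambda$-Lipschitz with $\Lambda=\theta L|s|$. Completing the square and translating $x$ by $\theta s$,
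$$\begin{aligned}\mathbb E\,e^{G(s+Y)/2}&=\frac1{\mathcal Z_0}\int e^{-D_g(x)/2+\theta\langle s,x\rangle-\theta|s|^2/2}dx\\&=\frac{e^{-\theta(1-\theta)|s|^2/2}}{\mathcal Z_0}\int\sup_ue^{\psi(u)-\beta|u|^2/2-|x-g(u)|^2/2}dx .\end{aligned}$$
By Lemma 1, the integral does not decrease if we replace $g$ by $g_0$ in the distance term and keep $\psi$. By (6) and the Lipschitz bound on $\psi$, the exponent is then at most
$$-\frac{D_0(x)}2+\psi(f_0(x))+\frac{\Lambda^2}{2(L^2+\beta)} .$$
The last term equals $\theta^2(1-\theta)|s|^2/2$.

The vector $f_0(Y)$ has law $\mathcal N(0,vI_k)$, with $v=L^2/\big(\theta(L^2+\beta)^2\big)$. The Gaussian concentration inequality for Lipschitz functions [20, Thm. 5.5] gives
$$\log\mathbb E\,e^{\psi(f_0(Y))}\le\mathbb E\psi(f_0(Y))+v\Lambda^2/2,$$
and $v\Lambda^2=\theta(1-\theta)^2|s|^2$. The three quadratic terms cancel:
$$-\theta(1-\theta)+\theta^2(1-\theta)+\theta(1-\theta)^2=0 .$$
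This proves (7).

**Step 2: Average over shifts.** As in (2), $G$ is a supremum of affine functions of $x_\perp$. So $\mathbb EG(X)\le\mathbb EG(X_\parallel,Z)$, with $Z\sim\mathcal N(0,I_{n-k})$ independent of $X_\parallel$.

Write $(X_\parallel,Z)=S+Y'$ in law, with independent centered Gaussian vectors having independent coordinates. For $i\le k$, take $\mathrm{Var}\,S_i=(\sigma_i^2-1/\theta)_+$ and $\mathrm{Var}\,Y_i'=1/(\theta\kappa_i)$. For $i>k$, take $S_i=0$ and $\mathrm{Var}\,Y_i'=1$. Then $\mathrm{KL}(Y'\|Y)=\frac12\sum_iJ(\kappa_i)$. The Gibbs variational inequality gives, for each $s$,
$$\mathbb E\,G(s+Y')\le2\log\mathbb E\,e^{G(s+Y)/2}+\sum_{i\le k}J(\kappa_i).\tag{8}$$
The right side of (7) is linear in $s$, so it has mean zero under the law of $S$. Hence $\mathbb EG(X)\le\sum_iJ(\kappa_i)$, which is the stated bound. If $\theta\sigma_k^2\ge1$, then every $\kappa_i$ equals $1$, and every decoder $(LQu,0)$ is optimal.

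**Step 3: Uniqueness.** Let $\theta\sigma_k^2\ge1$, and let $g$ be optimal. Now (8) is Jensen's inequality, and it is tight for some $s$. Since $Y$ has full support and $G$ is continuous, $G$ is constant. Its mean is zero, so $D_g=D_0$ everywhere.

The inequality $|x-g(u)|^2+\beta|u|^2\ge D_0(x)$ for all $x_\perp$ forces $g_\perp=0$. We therefore view $g$ as a map into $\mathbb R^k$. The identity $D_g(0)=0$ forces $g(0)=0$.

For $y\in\mathbb R^k$, put $x=y/(1-\theta)$, and let $u=u(y)$ attain $D_g(x,0)$. Then
$$\theta|x|^2=|x-g(u)|^2+\beta|u|^2\ge|x-g(u)|^2+\frac\beta{L^2}|g(u)|^2\ge\theta|x|^2 .$$
Equality throughout gives $g(u(y))=y$ and $L|u(y)|=|y|$.

The map $V(y)=Lu(y)$ thus preserves norms and does not decrease distances. Hence $\langle V(y),V(y')\rangle\le\langle y,y'\rangle$. Taking $y'=-y$ shows that $V$ is odd. Replacing $y'$ by $-y'$ then gives the reverse inequality. So $V\in O(k)$, and $g(u)=LV^\top u$.

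**Step 4: Converse.** Let $g(u)=b+Au$ with $\|A\|\le L$. Let $\Pi$ be an orthogonal projector of rank $k$ whose range contains that of $A$. Since $|u|\ge|Au|/L$,
$$D_g(x)\ge|x-b|^2-(1-\theta)|\Pi(x-b)|^2 .$$
Hence $\mathbb ED_g(X)\ge\mathrm{tr}\,\Sigma-(1-\theta)\,\mathrm{tr}(\Pi\Sigma)\ge\mathcal L_{\rm PCA}$. No affine decoder beats $g_0$.

Now suppose $\theta\sigma_k^2<\sigma_{k+1}^2$. Apply Lemma 3 to $(X_k,X_{k+1})$ with $l=(1-\theta)\sigma_k$. The $k$-th coordinate of $f_0(X)$ is $l\xi/L$. Replace it by $lU_\varepsilon/L$, which leaves the penalty unchanged. Replace coordinates $k$ and $k+1$ of $g_0(u)$ by $l\,c_\varepsilon(Lu_k/l)$, which keeps the decoder $L$-Lipschitz. The coefficient of $\mathbb E\eta'^2$ in Lemma 3 is
$$\frac l{\sigma_k}\big(\theta\sigma_k^2-\sigma_{k+1}^2\big)<0 .$$
By (5), the loss drops below $\mathcal L_{\rm PCA}$. ∎

## E Proof of Theorem 4 (Generators)

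**Setup and notation.** In Steps 1 and 2, assume $L\le L^*$. Put
$$\sigma_*=\tfrac12\Big(L+\sqrt{L^2+4\sigma_{k+1}^2}\Big),\qquad\beta=L(\sigma_*-L).$$
Then $\sigma_{k+1}<\sigma_*\le\sigma_k$, $\gamma=\sigma_k-\sigma_*$, and $\theta\sigma_*^2=\sigma_*(\sigma_*-L)=\sigma_{k+1}^2$. Every generator $(LQu,0)$ attains
$$\mathcal W_{\rm PCA}=\sum_{i\le k}(\sigma_i-L)^2+\sum_{i>k}\sigma_i^2 .$$

Let $\mu=\mathbb Eg(U)$ and $\bar g=g-\mu$, so that $\mathcal W(g)=|\mu|^2+\mathcal W(\bar g)$. Let $s_i$ be the standard deviation of $g_i(U)$. We use a standard identity: if a Lipschitz function $F$ has variance $v_d$ at Hermite degree $d$, then
$$\mathbb E|\nabla F(U)|^2=\sum_{d\ge1}d\,v_d.\tag{9}$$
In particular, $s_i\le L$.

**Step 1: Reduce to Theorem 3.** Fix any coupling of $X$ and $U$. Put $\xi_i=X_i/\sigma_i$ and $X^*=(\sigma_*\xi_1,\dots,\sigma_*\xi_k,X_\perp)$. Thm. 3 applies to $X^*$ and shows that
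$$\mathcal E:=\mathbb ED_{\bar g}(X^*)-\mathbb ED_0(X^*)\ge0,$$
with equality only if $\bar g(u)=(LQu,0)$ for some $Q\in O(k)$. Since $\mathbb E|U|^2=k$,
$$\mathbb E|X^*-\bar g(U)|^2\ge\mathbb ED_{\bar g}(X^*)-\beta k=k(\sigma_*-L)^2+\sum_{i>k}\sigma_i^2+\mathcal E .$$
By Cauchy–Schwarz, $\mathbb E[\xi_i\bar g_i(U)]\le s_i$. Therefore
$$\mathbb E|X-\bar g(U)|^2-\mathbb E|X^*-\bar g(U)|^2\ge\sum_{i\le k}\big[\sigma_i^2-\sigma_*^2-2(\sigma_i-\sigma_*)s_i\big].$$
Adding these inequalities and taking the infimum over couplings gives
$$\mathcal W(g)-\mathcal W_{\rm PCA}\ge|\mu|^2+\mathcal E+2\sum_{i\le k}(\sigma_i-\sigma_*)(L-s_i).\tag{10}$$
All terms on the right are nonnegative. This proves optimality and identifies the minimizers.

**Step 2: Stability.** Let $L<L^*$, so that $\gamma>0$. By (10), the variance deficit satisfies
$$\Omega:=\sum_{i\le k}(L^2-s_i^2)\le2L\sum_{i\le k}(L-s_i)\le\frac L\gamma\big(\delta-|\mu|^2\big).$$
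Following [11], write $\bar g_\parallel(u)=Mu+\nu(u)$, where $\nu$ contains the Hermite degrees two and higher. Then $\sum_{i\le k}s_i^2=\|M\|_F^2+\mathbb E|\nu|^2$. By (9),
$$kL^2\ge\mathbb E\|\nabla g\|_F^2\ge\|M\|_F^2+2\,\mathbb E|\nu|^2+\mathbb E|\bar g_\perp|^2 .$$
Hence $\mathbb E|\nu|^2+\mathbb E|\bar g_\perp|^2\le\Omega$.

The matrix $M=\mathbb E\nabla g_\parallel(U)$ has singular values $m_j\in[0,L]$. An orthogonal polar factor $Q$ of $M$ satisfies
$$\|M-LQ\|_F^2=\sum_j(L-m_j)^2\le\sum_j(L^2-m_j^2)=\Omega+\mathbb E|\nu|^2\le2\Omega .$$
Different Hermite degrees are orthogonal, so
$$\mathbb E|g(U)-(LQU,0)|^2\le|\mu|^2+3\Omega\le\max\{1,3L/\gamma\}\,\delta .$$

**Step 3: Converse.** Let $g(u)=b+Au$, where $A$ has singular values $L\ge a_1\ge\dots\ge a_k$. In any coupling, $\mathbb E[\Sigma^{-1/2}XU^\top]$ has operator norm at most one. Von Neumann's trace inequality then gives $\mathbb E\langle X,AU\rangle\le\sum_{i\le k}\sigma_ia_i$. Hence
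$$\mathcal W(g)\ge\sum_{i\le k}(\sigma_i-a_i)^2+\sum_{i>k}\sigma_i^2 .$$
So a best affine generator is $u\mapsto(l_1u_1,\dots,l_ku_k,0)$ with $l_i=\min\{\sigma_i,L\}$, under the coupling $U_i=X_i/\sigma_i$.

If $L>L^*$, then $l_k>L^*$. Apply Lemma 3 to $(X_k,X_{k+1})$ with $l=l_k$. Replace $U_k$ by $U_\varepsilon$, and replace output coordinates $k$ and $k+1$ by $l_kc_\varepsilon(u_k)$. The code still has law $\mathcal N(0,I_k)$, and the generator is still $L$-Lipschitz. The coefficient of $\mathbb E\eta'^2$ is $l_k(L^*-l_k)<0$. By (5), this generator beats every affine one. ∎
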